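# An open set of matrix functions without $J$-spectral factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonsingular Hermitian Laurent matrix polynomial acquires a $J$-spectral factorization after an arbitrarily small perturbation. We show that this fails for bounded non-rational matrix functions. For every indefinite signature $J$ of size $r\ge3$, we construct a uniform ball of boundedly invertible Hermitian matrix functions of signature $J$, none of which has an outer square integrable $J$-spectral factor. Their leading principal minors have constant signs, and their Toeplitz operators have purely absolutely continuous spectrum on a fixed interval around zero. For these signatures, factorable functions are dense among the boundedly invertible ones of Sobolev smoothness $s$ exactly when $s\ge1/2$. We also find well-conditioned polynomials of degree $N$ for which no perturbation below a fixed size gives a factor smaller than a power of $N$. The case $r=2$ remains open.

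**Index Terms:** $J$-spectral factorization, Toeplitz operators, generic properties.

## I. Introduction

$J$-spectral factorization is the indefinite counterpart of matrix spectral factorization and a basic tool of $\mathcal H_\infty$ control [4]. In the positive definite case, existence is settled by the Wiener–Masani theorem [3]. In the indefinite case, constant signature is necessary but not sufficient.

Ephremidze and Spitkovsky [1] extended the Janashia–Lagvilava method [2] to Hermitian matrix functions whose leading principal minors have constant signs. Their key step is a finite linear system which is nonsingular "almost surely", and they propose the algorithm for non-rational matrices as well. This raises the question whether non-existence of the factorization is always an accident which a small perturbation removes.

For continuous nonsingular matrix functions the answer is yes, by the classical theory [5], [6]. A jump can produce an obstruction which survives piecewise continuous perturbations [7], but such an obstruction need not survive measurable ones (see Section VI). Unboundedness and instability of the factors are studied in [8]. The closest result known to us is due to Brudnyi, Rodman and Spitkovsky [9]. They proved that factorable matrix functions are not dense on compact abelian groups whose dual contains $\mathbb Z^3$. Their obstruction is topological: whole connected components contain no factorable element. The set of matrix functions considered below is connected, so that argument is not available.

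In the present paper we answer the question negatively for every indefinite signature of size at least three, within the class to which [1] applies. For these signatures we also find the exact Sobolev smoothness at which the answer changes, and we give a quantitative version for polynomials.

The new ingredient is a triple of bounded analytic functions with nearly the same imaginary part, of which exactly one has negative real part at almost every boundary point. We combine it with two classical ideas, the Lyapunov inertia argument [10] and the positive commutator method [11]. The use of a branching tree to avoid a conservation law is similar in spirit to [12].

## II. Formulation of the problem

Let $J=\operatorname{diag}(I_p,-I_q)$ and $r=p+q$. Denote by $\mathcal S_J$ the set of Hermitian $r\times r$ matrix functions $S$ on the unit circle $\mathbb T$ which have signature $J$ a.e. and satisfy $S^{\pm1}\in L_\infty$. We consider the representation
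$$S(z)=S_+(z)\,J\,S_+^*(z)\quad\text{for a.a. }z\in\mathbb T. \tag{1}$$
We call $S$ *factorable* if (1) holds with $S_+\in H_2$ *outer*, i.e. with outer determinant. This is the class of factors used in [2], [3].

We call $S\in\mathcal S_J$ *admissible* if each of its leading principal minors has constant sign and is bounded away from zero. The Toeplitz operator of $S$ is the self-adjoint operator
$$T_Sf=P_+(fS)$$
on row vector functions $f\in H_2$, where $P_+$ is the Riesz projection. The $L_2$-Sobolev space of order $s$ on $\mathbb T$ is denoted by $W^s$.

**Theorem 1.** *Let $p,q\ge1$, $r\ge3$ and $0\le s<1/2$. There exist $S_0\in\mathcal S_J\cap W^s$, $\varepsilon>0$ and $\varrho\in(1,2)$ with the following properties. The function $S_0$ takes three values, all unitary, and is locally constant outside a closed null set. Every Hermitian $S$ with $\|S-S_0\|_\infty<\varepsilon$ is admissible, and:*

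*(a) $S$ has no representation (1) with outer $S_+\in H_\varrho$. In particular, $S$ is not factorable.*

*(b) The spectrum of $T_S$ contains $(-\varepsilon,\varepsilon)$ and is purely absolutely continuous there.*

**Corollary 1.** *Let $p,q\ge1$, $r\ge3$ and $s\ge0$. The factorable elements are dense in $\mathcal S_J\cap W^s$ if and only if $s\ge1/2$. This holds both for the uniform norm and for the norm of $L_\infty\cap W^s$.*

**Theorem 2.** *Let $p,q\ge1$ and $r\ge3$. There are constants $\varepsilon,\beta,c,C>0$ and, for every large $N$, a Hermitian Laurent matrix polynomial $Q_N$ of degree at most $N$ with the following properties. Every Hermitian $S$ with $\|S-Q_N\|_\infty<\varepsilon$ is admissible, satisfies $\|S^{\pm1}\|_\infty\le2$, and:*

*(a) Every outer factor $S_+\in H_2$ in (1) has $\|S_+\|_2\ge cN^{\beta}$.*

*(b) If $S$ is a Laurent polynomial, then $S-\lambda I$ is not factorable for some real $\lambda$ with $|\lambda|\le CN^{-2\beta}$.*

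Thus the exceptional polynomials form a $CN^{-2\beta}$-net in a ball of fixed radius. In the definite case, by contrast, $\|S_+\|_2\le\|S\|_\infty^{1/2}$ for every degree. We make no attempt to optimize the constants.

## III. Notation

We use the Euclidean norm for rows and the operator norm for matrices, and put $\operatorname{Re}X=(X+X^*)/2$. Integrals over $\mathbb T$ are taken with respect to normalized Lebesgue measure, and $\langle f,h\rangle=\int fh^*$. The $k$th Fourier coefficient of $f$ is $c_k\{f\}$.

We use the following facts on Hardy spaces [13], [14].

- A function of the Smirnov class with boundary values in $L_\varrho$ belongs to $H_\varrho$.
- An analytic function with values in a sector $|\arg z|\le\alpha$ belongs to $H_\varrho$ for $\varrho<\pi/(2\alpha)$.
- A function in $H_{1/2}$ which is non-negative a.e. on $\mathbb T$ is constant.

By the first fact, if $S\in\mathcal S_J$ and (1) holds with outer $S_+\in H_\varrho$, then
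$$S_+^{-1}=JS_+^*S^{-1}\in H_\varrho. \tag{2}$$

The next lemma is classical (cf. [5], [6]). We include its short proof.

**Lemma 1.** *Let $S\in\mathcal S_J$ and $\sigma=\|S^{-1}\|_\infty^{-1}$.*

*(i) If $T_S$ is invertible, then $S$ is factorable.*

*(ii) If $S$ is factorable, then $T_S$ is injective.*

*(iii) If $S$ is continuous or belongs to $W^{1/2}$, then the spectrum of $T_S$ in $[-\sigma/2,\sigma/2]$ consists of finitely many eigenvalues.*

*Proof.* (i) Solve $P_+(XS)=I$ for a matrix function $X\in H_2$. Then $XS=Y^*$ with $Y\in H_2$ and $Y(0)=I$. The function $XY=XSX^*$ is Hermitian and belongs to $H_1$, so it equals the constant $D=X(0)$.

If $xD=0$ for a row $x$, then $\bar zxX\in H_2$ lies in the kernel of $T_S$. Hence $xX=0$ and $x=P_+(xXS)=0$. So $D$ is invertible. It has signature $J$, say $D=BJB^*$, and $S_+=X^{-1}B=YD^{-1}B$ satisfies (1). This factor is outer because $S_+^{\pm1}\in H_2$.

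(ii) If $T_Sf=0$, then $fS_+J=(fS)(S_+^{-1})^*$ belongs both to $H_1$ and to $\overline{zH_1}$. Hence $f=0$.

(iii) The Hankel operator $\Gamma f=(I-P_+)(fS)$ is compact in both cases, and
$$\|T_Sf\|_2^2+\|\Gamma f\|_2^2=\|fS\|_2^2\ge\sigma^2\|f\|_2^2.$$
So $\Gamma$ is bounded below on the spectral subspace of $T_S$ for $[-\sigma/2,\sigma/2]$. That subspace is therefore finite-dimensional. ∎

## IV. The main observation

In this section we work in the upper half-plane. Put $\kappa=3/4$ and $K_0=\mathbb R\cup\{\infty\}$.

**Theorem 3.** *For every sufficiently small $\delta>0$ there exist:*

- *sets $K_n\subset\mathbb R$, $n\ge1$, where $K_n$ is a union of $2^n$ disjoint closed intervals of length $\mathrm{const}\cdot\delta^n$ and lies in the interior of $K_{n-1}$;*
- *a real measurable function $y$ with $|y|\le2$;*
- *functions $g_1,g_2,g_3,g_+,g_-$, analytic in the upper half-plane and continuous in its closure, including $\infty$,*

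*with the following properties. Put $K=\bigcap K_n$, and $w=\kappa^n$ on $K_n\setminus K_{n+1}$. There are $c_0,C_0>0$ such that each of the five functions satisfies*
$$|\operatorname{Re}g|\ge c_0w,\qquad |g-iy|\le C_0w\qquad\text{on }K_0\setminus K. \tag{3}$$
*On this set $\operatorname{Re}g_+>0>\operatorname{Re}g_-$, exactly one of $\operatorname{Re}g_1,\operatorname{Re}g_2,\operatorname{Re}g_3$ is negative at each point, and $\operatorname{Re}g_1$ takes both signs.*

The functions are sums of rescaled rational functions attached to the vertices of a binary tree. In the proof, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

*Proof.* **Step 1. Building blocks.** We introduce five types. Each type $a$ has a base value $b_a$ and two successors $a_{-1}$, $a_1$.

| $a$ | $b_a$ | $a_{-1}$ | $a_1$ | set where $\operatorname{Re}\xi_a<0$ |
|---|---|---|---|---|
| $\mathsf L$ | $-i$ | $\mathsf L$ | $\mathsf M$ | $(-\infty,-1)$ |
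| $\mathsf M$ | $1$ | $\mathsf R$ | $\mathsf L$ | $(-1,1)$ |
| $\mathsf R$ | $i$ | $\mathsf M$ | $\mathsf R$ | $(1,\infty)$ |
| $+$ | $2$ | $+$ | $+$ | empty |
| $-$ | $-2$ | $-$ | $-$ | $K_0$ |

We need rational functions $\xi_a$, bounded in the upper half-plane, with the signs shown in the last column and with
$$\xi_a(\infty)=b_a,\qquad \xi_a(j)=\kappa b_{a_j}+ij/2,\quad j=\pm1. \tag{4}$$

For $a=\mathsf L,\mathsf M,\mathsf R$, let $\xi_a$ be the Möbius map determined by (4). Its values at $\infty,-1,1$ are, respectively,
$$\left(-i,\,-\tfrac{5i}4,\,\tfrac34+\tfrac i2\right),\qquad\left(1,\,\tfrac i4,\,-\tfrac i4\right),\qquad\left(i,\,\tfrac34-\tfrac i2,\,\tfrac{5i}4\right).$$
Each triangle is oriented counterclockwise, so $\xi_a$ maps the upper half-plane onto a bounded disc. In each case two vertices are imaginary and the third has positive real part. Hence $\operatorname{Re}\xi_a$ has exactly two zeros on $K_0$, both simple, and it has the stated signs.

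For the other two types, let $\zeta=(z-i)/(z+i)$, so that $\zeta(\infty)=1$ and $\zeta(\pm1)=\mp i$. Put
$$\xi_\pm=\pm\frac{7+\zeta^2}{4}+\frac{(1-\zeta)^2}{4}.$$
Then (4) holds, and $\pm\operatorname{Re}\xi_\pm\ge1/2$ on $K_0$.

**Step 2. The tree.** Let $\nu=j_1\ldots j_n$ be a word in the letters $\pm1$, of length $|\nu|=n\ge0$. Put
$$x_\nu=\sum_{m=1}^nj_m\delta^{m-1},\qquad y_\nu=\frac12\sum_{m=2}^nj_m\kappa^{m-1},\qquad t_\nu=\frac{z-x_\nu}{\delta^n}.$$
Thus $t_\nu=j+\delta t_{\nu j}$.

For each of the five functions we choose an initial function $\xi_\emptyset$ and the types of the two one-letter words.

| function | $\xi_\emptyset$ | type of $-1$ | type of $1$ |
|---|---|---|---|
| $g_1$ | $\kappa\zeta$ | $\mathsf R$ | $\mathsf L$ |
| $g_2$ | $-\kappa\zeta$ | $\mathsf L$ | $\mathsf R$ |
| $g_3$ | $\kappa$ | $\mathsf M$ | $\mathsf M$ |
| $g_\pm$ | $\pm2\kappa$ | $\pm$ | $\pm$ |

If $\nu$ has type $a$, we give $\nu j$ the type $a_j$ and write $\xi_\nu=\xi_a$, $b_\nu=b_a$. Each successor map permutes $\{\mathsf L,\mathsf M,\mathsf R\}$. Therefore $g_1,g_2,g_3$ have the types $\mathsf L,\mathsf M,\mathsf R$, in some order, at every non-empty word.

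For every word of length $n\ge0$ we have
$$iy_\nu+\kappa^n\xi_\nu(j)=iy_{\nu j}+\kappa^{n+1}b_{\nu j}. \tag{5}$$

Let $0<\tau\le1/5$ and $0<\delta\le\tau/2$. We shall choose $\tau$ first and then $\delta$. Only finitely many functions $\xi_\nu$ occur, and the zeros of their real parts are simple. The two tables therefore give the following, for real $t$ and $u$.

- **(A)** If $|t-1|>\tau$, $|t+1|>\tau$ and $|t|\le2$, then $|\operatorname{Re}\xi_\nu(t)|\ge c\tau$. For the empty word the restriction $|t|\le2$ is not needed.
- **(B)** If $\nu$ has type $\mathsf M$, $+$ or $-$, then $|\operatorname{Re}\xi_\nu(t)|\ge c$ for $|t|\ge2$.
- **(C)** If $\nu=\mu j$ has type $\mathsf L$ or $\mathsf R$, then $\operatorname{Re}\xi_\mu(j)=0$. If also $|t|\ge2$, $|u|\le1$ and $tu>0$, then $\operatorname{Re}\xi_\nu(t)$ and $\operatorname{Re}\xi_\mu(j+u)$ have the same sign. Their moduli are at least $c/|t|$ and $c|u|$, respectively.

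Put $I_\emptyset=K_0$ and
$$I_{\nu j}=\{x\in\mathbb R:|t_\nu-j|\le\tau\}=\{x\in\mathbb R:|t_{\nu j}|\le\tau/\delta\}.$$
The two intervals $I_{\nu j}$ are disjoint and lie in the interior of $I_\nu$. Let $K_n=\bigcup_{|\nu|=n}I_\nu$ and $\Omega_\nu=I_\nu\setminus K_{|\nu|+1}$. The sets $\Omega_\nu$ partition $K_0\setminus K$. Define $y=y_\nu$ on $\Omega_\nu$.

Suppose that two distinct words $\mu,\nu$ of length $n$ have a longest common prefix of length $m$. Then
$$|x_\mu-x_\nu|\ge2\delta^m-\frac{2\delta^{m+1}}{1-\delta}\ge\delta^m.$$
For fixed $\nu$ there are $2^{n-m-1}$ such words $\mu$. Consequently, if $x_\nu$ is a point of level $n$ nearest to $x\in\mathbb R$, then
$$\sum_{|\mu|=n,\ \mu\ne\nu}\frac1{|t_\mu(x)|}\le\sum_{k\ge1}(2\delta)^k\le3\delta. \tag{6}$$
This applies, in particular, to every $x\in I_\nu$.

**Step 3. The recursion.** Fix one of the five functions. Let $\psi=(1-\zeta^2)/2$, so that $\psi(\pm1)=1$ and $\psi(\infty)=0$. Put $G_0=\xi_\emptyset$. Given $G_{n-1}$, define numbers $d_\nu$, $|\nu|=n$, by
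$$G_{n-1}(x_\nu)=iy_\nu+\kappa^n(b_\nu+d_\nu),$$
and set
$$G_n=G_{n-1}+\kappa^n\sum_{|\nu|=n}h_\nu(t_\nu),\qquad h_\nu=\xi_\nu-b_\nu-d_\nu\psi .$$
The term $d_\nu\psi$ prevents the error $d_\nu$ from passing to the next level.

We claim that, for small $\delta$,
$$|d_\nu|\le C\delta\le1\quad\text{for all }\nu. \tag{7}$$
By (5), $d_\nu=0$ for $|\nu|=1$. Assume that $|d_\nu|\le1$ for $|\nu|\le n$. For these words and real $t$,
$$|h_\nu(t)|+|h_\nu'(t)|\le\frac C{1+|t|}.$$
By (6), for $1\le m\le n$ we have on $\mathbb R$
$$|G_m-G_{m-1}|\le C\kappa^m,\qquad |G_m'-G_{m-1}'|\le C(\kappa/\delta)^m. \tag{8}$$
Since $\kappa/\delta\ge2$, it follows that $|G_{n-1}'|\le C(\kappa/\delta)^{n-1}$.

Let $|\nu|=n$, $x\in\mathbb R$ and $t=t_\nu(x)$, with $|t|\le2$. Then $G_{n-1}(x)-G_{n-1}(x_\nu)=O(\delta\kappa^n)$. Using (6) again, we obtain
$$G_n(x)=iy_\nu+\kappa^n\big[\xi_\nu(t)+d_\nu(1-\psi(t))+O(\delta)\big]. \tag{9}$$
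At $t=j$ the middle term in the bracket vanishes, so (5) gives $d_{\nu j}=O(\delta)$. The constant does not depend on $n$, since we used only the bound $|d_\nu|\le1$. This proves (7) by induction.

By (8) and the maximum principle, $G_n$ converges uniformly in the closed half-plane. We let $g$ be its limit.

**Step 4. The signs.** Let $x\in\Omega_\nu$ and $|\nu|=n$. For every word $\mu$ longer than $\nu$ we have $x\notin I_\mu$, i.e. $|t_\mu(x)|>\tau/\delta$. Together with (6), this gives
$$g(x)-G_n(x)=O(\kappa^n\delta/\tau). \tag{10}$$
If $n=0$, then (A) and (10) show that, for small $\delta$, $\operatorname{Re}g$ has the sign of $\operatorname{Re}\xi_\emptyset$ and modulus at least $c\tau/2$.

Now let $\nu=\mu j$ and $t=t_\nu(x)$, so that $|t|\le\tau/\delta$. Apply (9) to the word $\mu$ at the points $x$ and $x_\nu$, and subtract. If $\mu$ is empty, use $G_0=\xi_\emptyset$ instead. In view of (7),
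$$G_{n-1}(x)-G_{n-1}(x_\nu)=\kappa^n\big[E(t)+O(\delta)\big],\qquad E(t)=\frac{\xi_\mu(j+\delta t)-\xi_\mu(j)}\kappa .$$
By (6), (7) and (10), therefore,
$$\kappa^{-n}\big(g(x)-iy_\nu\big)=\xi_\nu(t)+E(t)+O(\delta/\tau), \tag{11}$$
where $|E(t)|\le C\delta|t|\le C\tau$. Formulas (10) and (11) give the upper bound in (3).

Fix $\tau$ so small that $C\tau\le c/2$. In each of the following cases, $\operatorname{Re}(\xi_\nu+E)$ has the sign of $\operatorname{Re}\xi_\nu$ when $\delta$ is small.

1. If $|t|\le2$, its modulus is at least $c\tau-2C\delta$, by (A).
2. If $|t|>2$ and the type is $\mathsf M$, $+$ or $-$, its modulus is at least $c/2$, by (B).
3. If $|t|>2$ and the type is $\mathsf L$ or $\mathsf R$, its modulus is at least $c/|t|+c\delta|t|\ge2c\sqrt\delta$, by (C).

For small $\delta$, each of these bounds is more than twice the error term in (11). This proves the lower bound in (3). It also shows that, on $\Omega_\nu$, the sign of $\operatorname{Re}g$ is that of $\operatorname{Re}\xi_\nu(t_\nu)$.

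The assertions about signs now follow from the tables. On $\Omega_\emptyset$, the real parts of $g_1,g_2,g_3$ have the signs of $\operatorname{Re}\zeta$, $-\operatorname{Re}\zeta$, $1$. On any other $\Omega_\nu$, their types are $\mathsf L,\mathsf M,\mathsf R$ in some order, and the negative sets of these types partition $\mathbb R\setminus\{\pm1\}$. ∎

**Remark 1.** There is no version of Theorem 3 with two functions in place of $g_1,g_2,g_3$. The boundary values of $g_1-g_2$ would lie in two opposite closed sectors of opening less than $\pi$, with non-zero values in both. The maximum principle and the open mapping theorem exclude this. We do not know whether factorable functions are dense in $\mathcal S_J$ when $p=q=1$.

## V. Description of the matrix functions

Replacing $S$ by $-S$ if necessary, we assume that $p\ge2$ and $q\ge1$. Fix $\delta$ as in Theorem 3. From now on constants may depend on $\delta$.

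The harmonic function $\operatorname{Re}g_1$ takes both signs, so it vanishes at an interior point. We transfer all objects to the unit disc by a Möbius map which sends this point to $0$, and keep the notation. Then
$$\operatorname{Re}g_1(0)=0. \tag{12}$$

The set $K_n$ now consists of $2^n$ arcs of length comparable to $\delta^n$. Hence $K$ is a null set and $\log w\in L_1$. Let $\omega$ be an outer function with $|\omega|^2=w$. Writing $f=\omega^{-1}(\omega f)$, we see that
$$|c_k\{f\}|^2\le B_k\int w|f|^2,\qquad f\in H_2,\quad k\ge0, \tag{13}$$
with constants $B_k$ independent of $f$.

For real $\theta$, consider the row $u(\theta)=3^{-1/2}(1,e^{i\theta},e^{2i\theta})$ and the matrix
$$\Phi(\theta)=\big(I_3-2u(\theta)^*u(\theta)\big)\oplus I_{p-2}\oplus(-I_{q-1}).$$
This matrix is Hermitian, unitary and of signature $J$. Its leading principal minors do not depend on $\theta$. The first three are $\frac13,-\frac13,-1$, and the others are $\pm1$.

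The rows $u_k=u(2\pi k/3)$, $k=1,2,3$, are orthonormal. Put $\theta(z)=2\pi k/3$ where $\operatorname{Re}g_k(z)<0$, and define
$$S_0(z)=\Phi(\theta(z)),\qquad Z=\Big(\sum_{k=1}^3g_k\,u_k^*u_k\Big)\oplus g_+I_{p-2}\oplus g_-I_{q-1}.$$
Then $Z\in H_\infty$. The matrices $S_0$ and $Z$ are diagonal in the same orthonormal basis, and the eigenvalues of $S_0$ are the signs of the real parts of those of $Z$. By (3),
$$\operatorname{Re}(ZS_0)\ge c_0wI,\qquad\|Z-iyI\|\le C_0w. \tag{14}$$

Choose $0<\varepsilon\le\min\{1/4,\;c_0/(4C_0)\}$ so small that a Hermitian perturbation of any $\Phi(\theta)$ of norm at most $2\varepsilon$ changes its leading principal minors by less than $1/6$.

For Hermitian $S$ we have $\operatorname{Re}(ZS)=\operatorname{Re}((Z-iyI)S)$. Hence (14) gives
$$\operatorname{Re}(ZS)\ge\tfrac12c_0wI\quad\text{wherever }\|S(z)-S_0(z)\|\le2\varepsilon. \tag{15}$$
The radius here is fixed, although $w$ tends to zero near $K$.

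**Lemma 2.** *Let $S\in\mathcal S_J$ satisfy (1) with outer $S_+\in H_\varrho$. Put*
$$\mathbf u=(u_1,0,\ldots,0),\qquad f=\mathbf uS_+(0)S_+^{-1},\qquad F=fZSf^*.$$
*Then $f\in H_\varrho$, $f(0)=\mathbf u$, and $fSf^*$ is a real constant $\gamma$. Moreover, $F\in H_{\varrho/2}$ and $\operatorname{Re}F(0)=0$.*

*Proof.* We have $f\in H_\varrho$ by (2), and
$$Sf^*=S_+JS_+(0)^*\mathbf u^*\in H_\varrho. \tag{16}$$
Thus $fSf^*=\mathbf uS_+(0)JS_+(0)^*\mathbf u^*=\gamma$, and $F\in H_{\varrho/2}$. Since $\mathbf uZ=g_1\mathbf u$, we get $F(0)=g_1(0)\gamma$. This number is imaginary by (12). ∎

*Proof of Theorem 1.* The function $S_0$ is locally constant off $K$, because the functions $\operatorname{Re}g_k$ are continuous and do not vanish there. Put $d=\log2/\log(1/\delta)$. The $h$-neighborhood of $K$ has measure $O(h^{1-d})$, so
$$\|S_0(e^{ih}\,\cdot)-S_0\|_2^2\le C|h|^{1-d}.$$
Therefore $S_0\in W^s$ if $2s<1-d$, which holds when $\delta$ is small enough. Admissibility follows from the choice of $\varepsilon$.

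(a) Put $\Lambda=4C_0/c_0\ge4$ and $\alpha=\arctan\Lambda$. Fix $\varrho'\in(1,\pi/(2\alpha))$, and define $\varrho\in(1,2)$ by
$$2/\varrho+1/\varrho'=2.$$
We prove (a) for all Hermitian $S$ with $\|S-S_0\|_\infty\le2\varepsilon$. Suppose that such an $S$ has an outer factor in $H_\varrho$, and take $f,F,\gamma$ from Lemma 2. By (14) and (15), a.e. on $\mathbb T$,
$$\operatorname{Re}F\ge\tfrac12c_0w|f|^2>0,\qquad |F-iy\gamma|\le2C_0w|f|^2\le\Lambda\operatorname{Re}F.$$
Since $|y|\le2$, the function $v=\arg(F+|\gamma|)$ satisfies $|v|\le\alpha$.

Let $\tilde v$ be the harmonic conjugate of $v$, and put $V=\exp(\tilde v-iv)$. The analytic functions $V^{\pm1}$ take values in the sector $|\arg z|\le\alpha$, so they belong to $H_{\varrho'}$. The product $(F+|\gamma|)V$ belongs to $H_{1/2}$ and is positive on $\mathbb T$. It is therefore constant, and so $F\in H_{\varrho'}\subset H_1$. But then
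$$\operatorname{Re}F(0)=\int\operatorname{Re}F>0,$$
which contradicts Lemma 2.

(b) Let $\|S-S_0\|_\infty<\varepsilon$ and $\lambda\in(-\varepsilon,\varepsilon)$. We have just shown that $S-\lambda I$ is not factorable. By Lemma 1(i), $\lambda$ belongs to the spectrum of $T_S$.

Fix a polynomial row $\varphi$. For $\eta>0$ put $f=(T_S-\lambda-i\eta)^{-1}\varphi$. Self-adjointness gives $\eta\|f\|_2^2\le|\langle f,\varphi\rangle|$. Since $fZ\in H_2$,
$$\int fZ(S-\lambda I)f^*=\langle fZ,(T_S-\lambda)f\rangle=\langle fZ,\varphi+i\eta f\rangle .$$
Taking real parts and using (15), we obtain
$$\tfrac12c_0\int w|f|^2\le|\langle fZ,\varphi\rangle|+\|Z\|_\infty|\langle f,\varphi\rangle|.$$
The right-hand side involves only the coefficients $c_k\{f\}$ with $k\le\deg\varphi$. By (13), it is at most $C_\varphi(\int w|f|^2)^{1/2}$. Hence $\int w|f|^2$, and with it $\langle f,\varphi\rangle$, is bounded uniformly in $\lambda$ and $\eta$.

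By the Stieltjes inversion formula, the spectral measure of $\varphi$ is absolutely continuous on $(-\varepsilon,\varepsilon)$. Polynomial rows are dense in $H_2$, so (b) follows. ∎

*Proof of Corollary 1.* For $s<1/2$, apply Theorem 1. For $s\ge1/2$, Lemma 1(i) and (iii) show that $S-\lambda I$ is factorable for all sufficiently small real $\lambda\ne0$. ∎

*Proof of Theorem 2.* Let $\theta_n$ be the continuous function which equals $\theta$ outside $K_n$ and is linear on each arc of $K_n$. Then $\Phi(\theta_n)$ has Lipschitz constant at most $C\delta^{-n}$. By Jackson's theorem, there is a Hermitian Laurent polynomial $Q_N$ of degree at most $N$ with
$$\|Q_N-\Phi(\theta_n)\|_\infty\le C\delta^{-n}/N.$$
Take the largest $n$ for which this bound is at most $\varepsilon$. Then $\delta^{-n}\ge cN$, and so
$$\kappa^{-n}\ge cN^{4\beta},\qquad\beta=\frac{\log\kappa}{4\log\delta}>0.$$

Let $\|S-Q_N\|_\infty<\varepsilon$. Then $\|S-\Phi(\theta_n)\|_\infty<2\varepsilon$, so $S$ is admissible and $\|S^{\pm1}\|_\infty\le2$. Outside $K_n$, inequality (15) applies. On $K_n$ we have $w\le\kappa^n$ and, by (14), $\operatorname{Re}(ZS)\ge-2C_0wI$. Thus
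$$\operatorname{Re}(ZS)\ge\big(\tfrac12c_0w-3C_0\kappa^n\big)I\quad\text{a.e. on }\mathbb T.$$

Suppose that $S$ is factorable, and apply Lemma 2 with $\varrho=2$. Then $\int\operatorname{Re}F=0$, whence
$$3C_0\kappa^n\|f\|_2^2\ge\tfrac12c_0\int w|f|^2.$$
Since $|f(0)|=1$, inequality (13) with $k=0$ gives
$$\|f\|_2\ge cN^{2\beta}. \tag{17}$$
By (2), $\|f\|_2\le2\|S_+\|_2^2$. This proves (a).

For (b), suppose first that $T_S$ is invertible. Then $S$ is factorable, and we write the same $f$ as $\mathbf u+zf_1$. By (16), $P_+(\bar zfS)=0$, that is,
$$T_Sf_1=-P_+(\bar z\mathbf uS).$$
Therefore $\|f\|_2\le1+2\|T_S^{-1}\|$. By (17), for large $N$ the operator $T_S$ has a spectral point $\lambda$ with $|\lambda|\le CN^{-2\beta}$. If $T_S$ is not invertible, take $\lambda=0$.

For large $N$ we have $|\lambda|\le1/4$, so $\lambda$ is an eigenvalue by Lemma 1(iii). By Lemma 1(ii), $S-\lambda I$ is not factorable. ∎

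## VI. The algorithm and an example

The algorithm of [1] begins with a triangular factorization $S=MJM^*$, where the signs in $J$ are suitably ordered. It forms $M_N$ by deleting, in each entry $(j,k)$ of $M$ below the diagonal, the Fourier coefficients with indices less than $-(j-k)N$. It then seeks a $J$-spectral factor of $S_N=M_NJM_N^*$.

**Corollary 2.** *Let $S$ belong to the ball of Theorem 1. If $S_N$ has an outer $J$-spectral factor $A_N\in H_2$ for infinitely many $N$, then $\|A_N\|_2\to\infty$ along these $N$.*

*Proof.* Since $S$ is admissible, $M^{\pm1}\in L_\infty$. By the theorem of M. Riesz, $M_N\to M$ in every Lebesgue space with finite exponent. Also $\det M_N=\det M$. Hence $S_N^{-1}\to S^{-1}$ in $L_2$.

If the assertion fails, a subsequence of $A_N$ converges weakly in $H_2$ to some $A$. The functions $A_N^{-1}=JA_N^*S_N^{-1}$ belong to $H_1$ and converge weakly in $L_1$ to $B=JA^*S^{-1}$. Thus $B\in H_1\cap L_2=H_2$. Both sequences converge pointwise in the disc, so $AB=I$. Therefore $A$ is outer and $S=AJA^*$, contrary to Theorem 1. ∎

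**Example.** We compare Theorem 1 with the familiar obstruction caused by a jump. Let $S=\operatorname{diag}(1,-1)$ on the upper semicircle and $S=\operatorname{diag}(-2,1/2)$ on the lower one.

The midpoint of these two values is negative definite. So the segment joining them contains a singular matrix, and this persists under small Hermitian perturbations of its ends. A Toeplitz operator with piecewise continuous symbol is Fredholm only if all segments joining the one-sided limits are nonsingular [7]. Hence no nearby piecewise continuous Hermitian symbol has an invertible Toeplitz operator.

Nevertheless, $S$ is a uniform limit of factorable functions. Write $S=D\operatorname{diag}(\chi,-\chi)D^*$, where $\chi=\pm1$ on the two semicircles and $D$ is diagonal with $D^{\pm1}\in H_\infty$. For $\eta>0$ put
$$S_\eta=D\begin{pmatrix}\chi&\eta\\ \eta&-\chi\end{pmatrix}D^*.$$
The square of the Toeplitz operator of the middle matrix is at least $\eta^2I$. By Lemma 1(i), that matrix is factorable, and hence so is $S_\eta$. Finally, $S_\eta\to S$ uniformly as $\eta\to0$. Theorem 1 shows that $S_0$ admits no such approximation.
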